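# Sharp Limits of Inference beyond Square-root Sparsity in High-dimensional Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakshit and Guo (2024) construct root-$n$ confidence intervals for functionals of a $k$-sparse Poisson regression vector $\beta\in\mathbb R^p$ when $k\log p$ is slightly below $\sqrt n$. We determine how far this condition can be relaxed. As in their paper, the covariates are sub-Gaussian with a well-conditioned second-moment matrix $\Sigma$, and the linear predictor is bounded, here by a known constant $B$. We assume $n\le p\le\exp(n/\log^2n)$, and our lower bounds assume $2\le k\le p^\zeta$ for some $\zeta<1/2$.

For a coefficient with $\Sigma$ unknown, and for a group containing half of the covariates, only logarithmic factors can be gained. The answer is different for the signal strength $\beta^\top\Sigma\beta$ with $\Sigma$ unknown, and for the hardest linear functional when $\Sigma=I$. If $k\log p=n^{1-1/m}$ with $m^m\le n$, the squared minimax half-length of a confidence interval is $m^me^{O(m)}/n$. Root-$n$ inference is therefore possible exactly when $k\log p\le n^{1-c}$ for some $c>0$. If $k\log p\gg n\log\log n/\log n$, the half-length is $\tanh(B/2)^{(1+o(1))\log n/\log\log n}$, and this is attained without using sparsity. The same rates hold for the total effect in mediation analysis with a count outcome.

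## 1 Introduction

The standard regression model for a count outcome is

$$y_i\mid X_i\sim\mathrm{Poisson}(\mu_i),\qquad \mu_i=e^{\eta_i},\qquad \eta_i=X_i^\top\beta,\qquad 1\le i\le n. \tag{1}$$

The pairs $(X_i,y_i)$ are i.i.d., $\beta\in\mathbb R^p$ has at most $k$ nonzero entries, and $\Sigma=\mathbb EX_iX_i^\top$. Rakshit and Guo (2024) give confidence intervals for a linear functional $x_*^\top\beta$ and for a quadratic functional $\beta_G^\top\Sigma_{G,G}\beta_G$, where $G\subset\{1,\dots,p\}$. Their guarantees require $k\log p\ll\sqrt n/\log^{3/2}n$.

Two sources of bias lie behind this requirement. One is the approximate inversion of $\Sigma$, which is familiar from linear regression. The other is the Taylor remainder of the exponential link, which has no counterpart in the linear model.

Our first goal is to find the best possible accuracy for $x_*^\top\beta$. When $\Sigma$ is known, the first source of bias disappears, and the question is whether the second is an obstacle for every procedure.

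Our second goal is to do the same for quadratic functionals, and above all for the signal strength

$$Q=\beta^\top\Sigma\beta=\mathbb E\eta_i^2 .$$

No inversion is needed for $Q$, so $\Sigma$ can remain unknown.

We show that the remainder is a real obstacle, but a much milder one than the square-root condition suggests. It can be removed to any order $m$, at a cost in variance that grows like $m!$, and this cost cannot be avoided.

### 1.1 Main Results and Contributions

All results hold under the conditions summarized in the abstract and stated in Section 3.

**1. Minimax rates.** For $Q$, and for the hardest unit loading $x_*$ when $\Sigma=I$, Theorems 2 and 3 give matching upper and lower bounds.

| Size of $k\log p$ | Minimax half-length |
|---|---|
| $n^\kappa$ with $\kappa<1$ fixed | of order $n^{-1/2}$ |
| $n^{1-1/m}$ with $m^m\le n$ | $n^{-1/2}\,m^{m/2}e^{O(m)}$ |
| $n/\log^an$ with $a>1$ fixed | $n^{-(a-1)/(2a)+o(1)}$ |
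| $\gg n\log\log n/\log n$ | $\tanh(B/2)^{(1+o(1))\log n/\log\log n}$ |

In the third row, a power of $\log n$ in the sparsity determines the power of $n$ in the rate.

**2. A jump in the optimal variance.** For linear functionals with $\Sigma=I$ and $k\log p=n^\kappa$, the minimax asymptotic variance is $e^B$ for $\kappa<1/2$. It is $e^B+e^{2B}/2$ for $1/2<\kappa<2/3$ (Theorem 4). For larger $\kappa$ we locate it between consecutive partial sums of an explicit divergent series.

**3. Where the square-root condition is necessary.** For a coefficient with $\Sigma$ unknown, and for groups with $p/3\le|G|\le2p/3$, the half-length is at least of order $\min(k\log p/n,1)$ (Theorem 5).

### 1.2 Related Work

In linear regression with unknown covariance, Cai and Guo (2017) proved that the optimal length for one coefficient is $n^{-1/2}+k\log p/n$. Cai, Guo and Ma (2023) treat binary outcomes, and Xie and Huang (2026) treat general loadings. The term $k\log p/n$ also appears in the minimax rate for the signal strength (Verzelen and Gassiat, 2018; Cai and Guo, 2020). Our Theorem 5 is a Poisson analogue of these results. With a known Gaussian design, root-$n$ inference in the linear model extends to nearly linear sparsity (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Theorem 2 shows that knowing $\Sigma$ does not give such a guarantee in model (1): root-$n$ inference fails at $k\log p=n/\log^an$ for every $a$.

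For generalized linear models with $p\asymp n$, Chen, Liu and Mukherjee (2024) obtain root-$n$ estimators without sparsity. Their main results assume a Gaussian design with known covariance, and they extend to designs with independent components and delocalized coefficients. Sawaya, Uematsu and Imaizumi (2023) estimate the signal strength from moments of the response under a centered Gaussian design. Our upper bounds assume nothing about the shape of the design beyond its tails. Our lower bounds show that, for large $p$, a departure from normality in one unknown direction is enough to rule out root-$n$ inference without sparsity.

Several of our tools are known.

- Removing nuisance bias to higher order goes back to projected scores (Waterman and Lindsay, 1996). See also Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024).
- Polynomial approximation and moment matching are standard for Poisson data (Jiao et al., 2015; Wu and Yang, 2016; Polyanskiy and Wu, 2019). Ali (2026) balances geometric bias against factorial variance for latent proportions in Poisson mixtures. The one-dimensional calculation behind Theorem 3 is of this type.
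- Distributions that are Gaussian except in a hidden direction are used by Diakonikolas, Kane and Stewart (2017).

What is new here, to our knowledge, is the reduction of sparse regression to a Poisson mixture problem localized at the scale $\sqrt{k\log p/n}$, and the rates that follow from it.

### 1.3 Organization and Notation

Section 2 defines the estimators and Section 3 states the results. Section 4 treats mediation, Section 5 discusses what remains open, and Section 6 contains the proofs.

We write $\varepsilon=\sqrt{k\log p/n}$, and $[t]$ for the point of $[-B,B]$ nearest to $t$. The falling factorial is $(y)_l=y(y-1)\cdots(y-l+1)$. The harmonic numbers are $h_j=\sum_{l\le j}1/l$, with $h_0=0$. The standard normal law is $\varphi$, and its upper $\alpha/2$ quantile is $z_{\alpha/2}$, where $\alpha\in(0,1/2)$ is fixed. Positive constants $c,C$ depend only on $\alpha$ and the constants in (C1)–(C3), and may change from line to line. All statements are for large $n$.

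## 2 Inference for Linear and Quadratic Functionals

We start from a penalized estimator. Let $\psi$ be the $C^2$ function that equals $e^t$ on $[-B,B]$ and satisfies $\psi''(t)=e^{[t]}$. On a subsample $\mathcal I$, define

$$\widehat\beta\in\arg\min_{b\in\mathbb R^p}\ \frac1{|\mathcal I|}\sum_{i\in\mathcal I}\{\psi(X_i^\top b)-y_iX_i^\top b\}+\lambda_n\|b\|_1,\qquad \lambda_n=C_1\sqrt{\frac{\log p}{n}}. \tag{2}$$

Split the sample into halves. Let $\widehat\beta^{(i)}$ be the estimator computed on the half that does not contain $i$, and put $\widehat\eta_i=[X_i^\top\widehat\beta^{(i)}]$.

The bias correction uses the Charlier polynomials

$$H_j(y,\lambda)=\sum_{l=0}^j\binom jl(-1)^{j-l}\frac{(y)_l}{\lambda^l}.$$

If $y\sim\mathrm{Poisson}(\mu)$, then $\mathbb EH_j(y,\lambda)=(\mu/\lambda-1)^j$. For $r\in\{1,2\}$, let $F_r(\mu)=(\log\mu)^r$. Its Taylor coefficients $a_{r,j}(t)=e^{jt}F_r^{(j)}(e^t)/j!$ are $a_{r,0}(t)=t^r$ and, for $j\ge1$,

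$$a_{1,j}(t)=\frac{(-1)^{j-1}}j,\qquad a_{2,j}(t)=\frac{2(-1)^{j-1}(t-h_{j-1})}j. \tag{3}$$

For an integer $J\ge1$, the statistic

$$\Lambda_r(y,t)=\sum_{j=0}^Ja_{r,j}(t)H_j(y,e^t)$$

is unbiased for the degree-$J$ Taylor polynomial of $F_r$ at $e^t$.

### 2.1 Inference for a Linear Functional

Suppose that $\Sigma$ is known, and put $u=\Sigma^{-1}x_*$. Define

$$\widehat L=\frac1n\sum_{i=1}^n\Big[x_*^\top\widehat\beta^{(i)}+u^\top X_i\big\{\Lambda_1(y_i,\widehat\eta_i)-X_i^\top\widehat\beta^{(i)}\big\}\Big]. \tag{4}$$

Apart from clipping and cross-fitting, the case $J=1$ is the weighted estimator of Rakshit and Guo with projection direction $u$.

### 2.2 Inference for the Signal Strength

With $\Sigma$ unknown, define

$$\widehat Q=\frac1n\sum_{i=1}^n\Lambda_2(y_i,\widehat\eta_i). \tag{5}$$

The case $J=1$ corresponds to their estimator with $G=\{1,\dots,p\}$ and projection direction $\widehat\beta$.

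For either estimator, let $\widehat V$ be the sample variance of the $n$ summands. The confidence interval is the estimator plus or minus $z_{\alpha/2}(\widehat V/n)^{1/2}$.

## 3 Theoretical Properties

We use the following conditions.

**(C1)** The eigenvalues of $\Sigma$ lie in $[c_0,C_0]$. For every unit vector $v$, $\mathbb E\exp\{(v^\top X_i)^2/K^2\}\le2$. Moreover $|X_i^\top\beta|\le B$ almost surely, and $\|\beta\|_0\le k$.

**(C2)** $n\le p$ and $\log p\le n/\log^2n$.

**(C3)** $2\le k\le p^\zeta$ for a fixed $\zeta<1/2$.

Here $B>0$ and $0<c_0<1<C_0$ are fixed, and $K$ is fixed and at least a sufficiently large absolute constant. Condition (C1) is that of Rakshit and Guo, with their bound on the linear predictor read as an almost sure bound. The design may contain an intercept. Condition (C2) is assumed throughout. Condition (C3) is used only for lower bounds, and is the usual restriction of Cai and Guo (2017).

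Let $\mathcal P(k)$ be the set of laws satisfying (1) and (C1), and let $\mathcal P_I(k)$ be its subset with $\Sigma=I$. The minimax half-length for a functional $\theta$ is

$$R(\theta,\mathcal P)=\inf\Big\{\rho:\ \text{some }\widehat\theta\text{ satisfies }\sup_{P\in\mathcal P}P\big(|\widehat\theta-\theta(P)|>\rho\big)\le\alpha\Big\},$$

where randomized estimators are allowed. We study

$$R_1=\sup_{\|x_*\|_2=1}R\big(x_*^\top\beta,\mathcal P_I(k)\big),\qquad R_2=R\big(Q,\mathcal P(k)\big).$$

Our lower bounds for $R_1$ hold already for the first coefficient $\beta_1$. Those for $R_2$ hold already over $\mathcal P_I(k)$.

**Proposition 1.** Suppose that $k\log p=o(n)$ and that $C_1$ is large enough. Then the estimator (2), computed on half of the sample, satisfies $\|\widehat\beta-\beta\|_2\le C\varepsilon$ with probability tending to one, uniformly over $\mathcal P(k)$.

### 3.1 Guarantees for the Corrected Estimators

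**Theorem 1.** Fix $J\ge1$ and suppose that $k\log p=o(n^{J/(J+1)})$. Uniformly over $\mathcal P(k)$ and $x_*\ne0$,

$$\frac{\sqrt n\,(\widehat L-x_*^\top\beta)}{\sqrt{V_1}}\to_dN(0,1),\qquad V_1=\mathbb E\Big[(u^\top X_i)^2\sum_{j=1}^J\frac{(j-1)!}{j\mu_i^j}\Big].$$

If $J\ge2$, then uniformly over $\mathcal P(k)$,

$$\frac{\sqrt n\,(\widehat Q-Q)}{\sqrt{V_2}}\to_dN(0,1),\qquad V_2=\mathrm{Var}(\eta_i^2)+4\,\mathbb E\sum_{j=1}^J\frac{(j-1)!\,(\eta_i-h_{j-1})^2}{j\mu_i^j}.$$

In each case the ratio of $\widehat V$ to the stated variance tends to one in probability.

For $J\ge2$, the variance $V_2$ is bounded away from zero, even at $\beta=0$. The interval for $Q$ therefore has asymptotically exact coverage, without the variance enlargement $\tau/n$ used by Rakshit and Guo.

### 3.2 Minimax Rates

Let $m_*$ solve $m_*^{m_*}=n$, so that $m_*\sim\log n/\log\log n$. Define $m\in[1,m_*]$ by

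$$n^{-1/m}=\min(\varepsilon^2,1/m_*).$$

Thus $k\log p=n^{1-1/m}$ whenever $k\log p\le n/m_*$.

**Theorem 2.** Under (C3), for $r\in\{1,2\}$,

$$\Big|\log(nR_r^2)-m\log m-(B-1)m\Big|\le C\log(em)\Big(1+\frac{m^2}{\log n}\Big). \tag{6}$$

The upper bound on $R_r$ does not need (C3).

The right side of (6) is always $O(m)$, and it is $o(m)$ when $1\ll m\ll m_*$. In that range,

$$nR_r^2=\Gamma(m+1)\,e^{(B+o(1))m}.$$

In particular, $R_r\asymp n^{-1/2}$ if and only if $m$ is bounded. Taking $m=\log n/(a\log\log n)$ gives the third row of the table.

At $m=m_*$, Theorem 2 says only that $\log R_r=O(m_*)$. The next result finds the constant once sparsity has ceased to help.

**Theorem 3.** For every $k\le p$ and $r\in\{1,2\}$,

$$R_r\le\tanh(B/2)^{(1-o(1))\log n/\log\log n}.$$

If (C3) holds and $k\log p\gg n\log\log n/\log n$, then

$$R_r=\tanh(B/2)^{(1+o(1))\log n/\log\log n}.$$

Since $R_r$ increases with $k$, the equality also holds without sparsity, that is for $k=p$, provided $p\ge n^{2+c}$.

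We next consider the constant in the root-$n$ range. Put $v_0=0$ and

$$v_J=\sum_{j=1}^J\frac{(j-1)!}{j}\,e^{jB}.$$

**Theorem 4.** Suppose that (C3) holds and that $k\log p=n^{\kappa+o(1)}$, where $(J-1)/J<\kappa<J/(J+1)$ for a fixed $J\ge1$. Then

$$z_{\alpha/2}^2\,v_{J-1}\le\liminf nR_1^2\le\limsup nR_1^2\le z_{\alpha/2}^2\,v_J .$$

If $J\le2$, or if $k=n^{o(1)}$, then $nR_1^2\to z_{\alpha/2}^2\,v_J$.

The worst-case variance $e^B$ of the first-order estimator is thus optimal below the square-root threshold and unattainable above it. The case $k=n^{o(1)}$ shows that no exponent $J/(J+1)$ in Theorem 1 can be increased.

### 3.3 Functionals for Which the Square-root Condition Is Necessary

**Theorem 5.** Under (C3), for every $G$ with $p/3\le|G|\le2p/3$,

$$R\big(\beta_1,\mathcal P(k)\big)\ge c\min(\varepsilon^2,1),\qquad R\big(\beta_G^\top\Sigma_{G,G}\beta_G,\mathcal P_I(k)\big)\ge c\min(\varepsilon^2,1).$$

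For general loadings with unknown $\Sigma$, and for general groups, root-$n$ intervals therefore require $k\log p=O(\sqrt n)$.

## 4 Application to Mediation Analysis

Consider the mediation model of Rakshit and Guo without interaction:

$$y_i\mid T_i,M_i\sim\mathrm{Poisson}\big(e^{T_i\beta_1+M_i^\top\beta_M}\big),\qquad M_i=\gamma T_i+E_i. \tag{7}$$

The errors $E_i$ have mean zero and are uncorrelated with the treatment $T_i$. Put $X_i=(T_i,M_i^\top)^\top$. The total effect on the log scale is

$$\theta=\beta_1+\gamma^\top\beta_M=\frac{\mathbb E(T_i\eta_i)}{\mathbb ET_i^2}.$$

It equals the indirect effect when the direct effect $\beta_1$ is zero. With a linear outcome model, $\theta$ could be estimated at the root-$n$ rate by regressing $y_i$ on $T_i$. For counts, define

$$\widehat\theta=\frac{\sum_iT_i\Lambda_1(y_i,\widehat\eta_i)}{\sum_iT_i^2}.$$

**Corollary 1.** Consider the laws in $\mathcal P(k)$ that satisfy (7), with $\Sigma$ and $\gamma$ unknown. If $J$ is fixed and $k\log p=o(n^{J/(J+1)})$, then $\sqrt n(\widehat\theta-\theta)/\sqrt{V_\theta}\to_dN(0,1)$, where

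$$V_\theta=\frac1{(\mathbb ET_i^2)^2}\,\mathbb E\Big[T_i^2\Big\{(E_i^\top\beta_M)^2+\sum_{j=1}^J\frac{(j-1)!}{j\mu_i^j}\Big\}\Big].$$

Moreover, Theorems 2 and 3 hold for the minimax half-length of $\theta$ over this class. The lower bounds hold with a binary treatment.

## 5 Discussion

The Taylor remainder in debiased Poisson regression does not stop root-$n$ inference at square-root sparsity. It raises the optimal variance as the sparsity grows, and rules out root-$n$ inference once $k\log p=n^{1-o(1)}$.

Two questions are left open. For $J\ge3$ and polynomially large $p$, Theorem 4 places the optimal variance between $v_{J-1}$ and $v_J$ but does not identify it. Also, our lower bounds do not cover the case where $p$ is smaller than about $k^2$.

The corrections of order $J\ge2$ use the factorial moments of the Poisson law, and not only the mean model. Our guarantees therefore do not extend to overdispersed counts.

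## 6 Proofs

We drop the index $i$ for a generic observation. By (C1), $\|\beta\|_2\le B/\sqrt{c_0}$.

The Charlier polynomials have the generating function

$$\sum_jH_j(y,\lambda)\frac{x^j}{j!}=e^{-x}(1+x/\lambda)^y. \tag{8}$$

Let $y\sim\mathrm{Poisson}(\mu)$ and $d=\mu/\lambda-1$. The product of (8) at $x$ and at $x'$ has expectation $\exp\{d(x+x')+\mu xx'/\lambda^2\}$. Comparing coefficients gives

$$\mathbb EH_j=d^j,\qquad \mathbb EH_j^2=j!\sum_{l=0}^j\binom jl\frac{(\mu/\lambda^2)^l\,d^{2(j-l)}}{(j-l)!}\le j!\Big(\frac\mu{\lambda^2}+d^2\Big)^j. \tag{9}$$

When $\mu=\lambda$, the $H_j$ are orthogonal and $\mathbb EH_j^2=j!\lambda^{-j}$.

### 6.1 Proof of Proposition 1

Let $n_1=|\mathcal I|$ and $\xi_i=(y_i-\mu_i)\mathbf 1\{y_i\le\log n\}$. We have $\mathbb P(y_i>\log n\mid X_i)\le n^{-4}$. Hence no truncation occurs with probability tending to one, and $|\mathbb EX_{ij}\xi_i|\le Cn^{-2}$. For $l\ge2$,

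$$\mathbb E|X_{ij}\xi_i|^l\le C\,l!\,(C\log n)^{l-2}.$$

Bernstein's inequality and a union bound now give, with probability tending to one,

$$\Big\|\frac1{n_1}\sum_{i\in\mathcal I}X_i(y_i-\mu_i)\Big\|_\infty\le C\Big(\sqrt{\frac{\log p}n}+\frac{\log n\log p}n\Big)\le\frac{\lambda_n}2.$$

The last step uses (C2).

Let $\delta=\widehat\beta-\beta$, let $S$ be the support of $\beta$, and let $\mathbf X$ be the design matrix of the subsample. Since $\psi'(\eta_i)=\mu_i$ and $\psi''\ge e^{-B}$, the optimality of $\widehat\beta$ gives

$$\frac{e^{-B}}{2n_1}\|\mathbf X\delta\|_2^2\le\frac{3\lambda_n}2\|\delta_S\|_1-\frac{\lambda_n}2\|\delta_{S^c}\|_1. \tag{10}$$

In particular, $\|\delta\|_1\le4\sqrt k\|\delta\|_2$.

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $A$ has $n_1$ independent isotropic rows with bounded sub-Gaussian norm, then

$$\mathbb E\sup_{x\in\mathcal T}\big|\|Ax\|_2-\sqrt{n_1}\|x\|_2\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|g^\top x|,\qquad g\sim N(0,I).$$

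Take $A=\mathbf X\Sigma^{-1/2}$ and $\mathcal T=\{\Sigma^{1/2}x:\|x\|_2=1,\ \|x\|_1\le4\sqrt k\}$. The right side is at most $C\sqrt{k\log p}=o(\sqrt n)$. Thus $\|\mathbf X\delta\|_2^2\ge cn_1\|\delta\|_2^2$ with probability tending to one, and (10) yields $\|\delta\|_2\le C\sqrt k\lambda_n$. ∎

### 6.2 Proof of Theorem 1

**Lemma 1.** Let $\varepsilon\le1$, fix $\widetilde\beta$ with $\|\widetilde\beta-\beta\|_2\le C\varepsilon$, and put $\widetilde\eta=[X^\top\widetilde\beta]$. Let $g=1$, or $g=u^\top X$ with $\|u\|_2\le C$. For all $J\ge1$ and $r\in\{1,2\}$,

$$\big|\mathbb E\,g\{\Lambda_r(y,\widetilde\eta)-\eta^r\}\big|\le\big(C_2\varepsilon\sqrt{J+1}\big)^{J+1},$$

$$\mathbb E\,g^2\Lambda_r(y,\widetilde\eta)^2\le C(J+1)^2J!\,e^{BJ+CJ^2\varepsilon^2}.$$

The constants do not depend on $J$.

*Proof.* Put $\Delta=\eta-\widetilde\eta$. Then $|\Delta|\le\min\{2B,|X^\top(\widetilde\beta-\beta)|\}$, so $\Delta$ has sub-Gaussian norm at most $C\varepsilon$. By (3), $|a_{r,j}|\le C$ on $[-B,B]$, uniformly in $j$.

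By (9) and the Lagrange form of the Taylor remainder,

$$|\mathbb E(\Lambda_r\mid X)-\eta^r|\le(C|\Delta|)^{J+1}.$$

The first claim follows from the Cauchy–Schwarz inequality and the sub-Gaussian moment bound.

With $\lambda=e^{\widetilde\eta}$, we have $\mu/\lambda^2+d^2\le e^B(1+C|\Delta|)$. By (9) and Minkowski's inequality,

$$\mathbb E(\Lambda_r^2\mid X)\le C(J+1)^2J!\,e^{BJ+CJ|\Delta|}.$$

The second claim follows because $\mathbb Eg^2e^{CJ|\Delta|}\le Ce^{CJ^2\varepsilon^2}$. ∎

Normalize $\|x_*\|_2=1$. Let $\Psi(\widetilde\beta)$ be the summand in (4) or (5), computed with the initial estimate $\widetilde\beta$. For (4), the identity $\Sigma u=x_*$ gives

$$\mathbb E\Psi(\widetilde\beta)-x_*^\top\beta=\mathbb E\,u^\top X(\Lambda_1-\eta).$$

For (5), $\mathbb E\Psi(\widetilde\beta)-Q=\mathbb E(\Lambda_2-\eta^2)$. So Lemma 1 bounds the bias in both cases. It also bounds the variance, because the remaining terms of (4) have bounded second moments.

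Now fix $J$. On $[-B,B]$ we have $|\partial_t\Lambda_r(y,t)|\le C_J(1+y)^J$. Hence $\Psi(\widetilde\beta)-\Psi(\beta)$ has second moment $O(\varepsilon^2)$, and its mean is $O(\varepsilon^{J+1})=o(n^{-1/2})$. Condition on each half of the sample in turn and use Proposition 1. The estimator then equals $n^{-1}\sum_i\Psi_i(\beta)+o_P(n^{-1/2})$, uniformly.

The variables $\Psi_i(\beta)$ are i.i.d., are unbiased for the target, and have bounded fourth moments. By orthogonality of the $H_j$, their variance is $V_1$ or $V_2$. We have $V_1\ge c$. For $J\ge2$ we have $V_2\ge c$, since $\eta^2+(\eta-1)^2\ge1/2$. The Berry–Esseen theorem gives uniform asymptotic normality. The same $L^2$ approximation gives the consistency of $\widehat V$. ∎

### 6.3 Tools for the Lower Bounds

Let $\pi_t$ be the Poisson probability mass function with mean $e^t$. For a signed measure $\sigma$ on $[-B,B]$, put $\pi_\sigma=\int\pi_t\,d\sigma(t)$. For $b\in[-B,B]$ and $\lambda=e^b$, define

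$$\|f\|_b^2=\sum_y\frac{f(y)^2}{\pi_b(y)},\qquad \mathsf m_j(\sigma)=\int(e^t-\lambda)^j\,d\sigma(t).$$

Taking $x=e^t-\lambda$ in (8), and using orthogonality, we obtain

$$\frac{\pi_\sigma}{\pi_b}=\sum_j\frac{\mathsf m_j(\sigma)}{j!}H_j(\cdot,\lambda),\qquad \|\pi_\sigma\|_b^2=\sum_j\frac{\mathsf m_j(\sigma)^2}{j!\,\lambda^j}. \tag{11}$$

In particular, $\|\pi_t-\pi_b\|_b^2\le C(t-b)^2$ for $t\in[-B,B]$. Also $\pi_t\ge e^{-e^B}\pi_b$ for $t\in[b,B]$. Therefore, for a probability measure $\nu$,

$$\nu([b,B])\ge1/8\quad\Longrightarrow\quad\pi_\nu\ge c\,\pi_b. \tag{12}$$

Let $\nu_{b,s}$ be the law $N(b,s^2)$ conditioned on $[-B,B]$. Fix a small constant $c_2>0$. Call $(b,s)$ *admissible* if

$$0<s\le c_2\min(\varepsilon,1),\qquad |b|+4s\sqrt{\log(1/s)}\le B.$$

Call a signed measure $\sigma$ a *small perturbation* if it has total mass zero and $|\sigma|\le s\,\nu_{b,s}$.

For such $b,s,\sigma$, let $\eta\sim\nu=\nu_{b,s}+\sigma$. The variable $(\eta-b)/s$ has a density $q_0$ with respect to $\varphi$. The truncation removes Gaussian mass at most $2s^8$, so

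$$0\le q_0\le2,\qquad \|q_0-1\|_{L^4(\varphi)}\le Cs. \tag{13}$$

It follows that the mean $b'$ and standard deviation $s'$ of $\nu$ satisfy

$$|b'-b|+|s'-s|\le C_3s^2 \tag{14}$$

for an absolute constant $C_3\ge1$.

We now embed $\nu$ in a regression model. Let $(b',s')$ be any pair satisfying (14), and put $Z=(\eta-b')/s'$. Fix $D\subset\{2,\dots,p\}$ with $|D|\ge p/4$. For $S\subset D$ of size $k-1$, let $v=\mathbf 1_S/\sqrt{k-1}\in\mathbb R^{p-1}$. Take $W^0\sim N(0,I_{p-1})$ independent of $Z$, and set

$$W=W^0+(Z-v^\top W^0)v,\qquad X=(1,W^\top)^\top,\qquad \beta=(b',s'v^\top)^\top. \tag{15}$$

Then $X^\top\beta=\eta$. Let $P_S$ be the resulting law of $(W,y)$.

**Lemma 2.** Assume (C3), and let $c_2$ be small enough. Then $P_S\in\mathcal P(k)$, and for $S$ uniformly distributed,

$$\mathrm{TV}\Big(\mathbb E_SP_S^{\otimes n},\ \{N(0,I_{p-1})\otimes\pi_\nu\}^{\otimes n}\Big)\to0.$$

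If $b'$ and $s'$ are the mean and standard deviation of $\nu$, then $P_S\in\mathcal P_I(k)$, $\beta_1=\int t\,d\nu$ and $Q=\int t^2d\nu$.

*Proof.* Put $a=(b'-b)/s$ and $a'=s'/s$, so that $|a|+|a'-1|\le C_3s$. The $\varphi$-density of $Z$ is $q(z)=q_0(a+a'z)f(z)$, where $f$ is the $\varphi$-density of $N(-a/a',1/a'^2)$.

A Gaussian computation gives $\|f-1\|_{L^2(\varphi)}\le Cs$ and $\int(f^3+z^2f^2)\,d\varphi\le C$. By the Cauchy–Schwarz inequality and (13),

$$\int\{q_0(a+a'z)-1\}^2f^2\,d\varphi\le\|q_0-1\|_{L^4(\varphi)}^2\Big(\int f^3d\varphi\Big)^{1/2}\le Cs^2.$$

Hence

$$\|q-1\|_{L^2(\varphi)}\le Cs,\qquad \|zq\|_{L^2(\varphi)}\le C,\qquad q\le2f. \tag{16}$$

These bounds show that $X$ has sub-Gaussian norm at most an absolute constant, and that $\|\Sigma-I\|\le Cs$. So $P_S\in\mathcal P(k)$. If $Z$ is standardized, then $\Sigma=I$ and the last claim follows.

The likelihood ratio of $P_S$ to $N(0,I_{p-1})\otimes\pi_\nu$ is $L_y(v^\top W)$, where

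$$L_y(z)=\frac{q(z)\,\pi_{b'+s'z}(y)}{\pi_\nu(y)},\qquad \int L_y\,d\varphi=1.$$

Let $\chi=\sum_y\pi_\nu(y)\|L_y-1\|_{L^2(\varphi)}^2$. By (16), $\mathbb P(Z\ge0)\ge1/4$, so (12) gives $\pi_\nu\ge c\pi_{b'}$. The variance of a function is at most its mean squared distance from any constant. Therefore

$$\chi\le C\int\big\|q(z)\pi_{b'+s'z}-\pi_{b'}\big\|_{b'}^2\,d\varphi(z)\le C\int\{(q-1)^2+s'^2z^2q^2\}\,d\varphi\le Cs^2.$$

Take two supports $S,S'$, with vectors $v,v'$. The correlation of $v^\top W$ and $v'^\top W$ under the reference law is $\rho=|S\cap S'|/(k-1)\in[0,1]$. Expanding $L_y$ in Hermite polynomials gives

$$\mathbb E\,L_y(v^\top W)L_y(v'^\top W)\le1+\rho\chi.$$

The variable $|S\cap S'|$ is hypergeometric, and its exponential moments are at most those of the corresponding binomial (Hoeffding, 1963, Theorem 4). So the $\chi^2$-divergence of the mixture from the reference law satisfies

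$$1+\chi^2\le\mathbb E\exp\Big(\frac{n\chi|S\cap S'|}{k-1}\Big)\le\exp\Big(\frac{4k^2}p\,e^{n\chi/(k-1)}\Big)\le\exp\big(4p^{2\zeta-1+Cc_2^2}\big).$$

This tends to one when $c_2$ is small. ∎

**Lemma 3.** Assume (C3). There is $c_3>0$ with the following property. If $(b,s)$ is admissible and $\sigma$ is a small perturbation with $n\|\pi_\sigma\|_b^2\le c_3$, then

$$R_r\ge\tfrac12\Big|\int t^r\,d\sigma(t)\Big|,\qquad r\in\{1,2\}.$$

*Proof.* Apply Lemma 2 to $\nu_{b,s}$ and to $\nu_{b,s}+\sigma$, with $Z$ standardized in each case. By (12), the $\chi^2$-divergence between the two laws of a single count is at most $Cc_3/n$. For small $c_3$, the two mixtures are thus at total variation distance less than $1-2\alpha$.

The target is constant on each mixture, and its two values differ by $\int t^rd\sigma$. A half-length below half of this gap would give a test with both error probabilities at most $\alpha$. That is impossible. ∎

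The last tool is a perturbation whose first $N-1$ moments vanish.

**Lemma 4.** Let $(b,s)$ be admissible, and let $N\ge1$ satisfy $s\sqrt N\le\min(1,B-|b|)$. Put $\lambda=e^b$ and $w=c_4s/\sqrt N$ for a small constant $c_4$. There is a signed measure $\sigma_N$ on $[b-s\sqrt N,\,b+s\sqrt N]$ such that $|\sigma_N|\le C\nu_{b,s}$ and, for every smooth $F$,

$$\int F(e^t)\,d\sigma_N(t)=(w/2)^N\,\mathbb EF^{(N)}(\lambda+\xi). \tag{17}$$

Here $\xi$ is a sum of $N+1$ independent uniform variables on $[-w/2,w/2]$. Moreover,

$$1\le\frac{\|\pi_{\sigma_N}\|_b^2}{(w/2)^{2N}N!\,\lambda^{-N}}\le e^{CN^2s^2}. \tag{18}$$

*Proof.* Work in the variable $\mu=e^t$. For $l=0,\dots,N$, spread the mass $(-1)^{N-l}2^{-N}\binom Nl$ uniformly over the interval of length $w$ centered at $\lambda+(l-N/2)w$. Identity (17) is the integral formula for an $N$th central difference.

Suppose that $c_4\le e^{-B}/2$. On the support, $|\mu-\lambda|\le Nw\le\lambda/2$, and so $|t-b|\le2e^B|\mu-\lambda|\le s\sqrt N$. The standard bound

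$$2^{-N}\binom Nl\le CN^{-1/2}e^{-c(l-N/2)^2/N}$$

shows that the absolute density in $\mu$ is at most $C(c_4s)^{-1}\exp\{-c(\mu-\lambda)^2/(c_4s)^2\}$. For small $c_4$, this gives $|\sigma_N|\le C\nu_{b,s}$.

By (17), $\mathsf m_j(\sigma_N)=0$ for $j<N$, and

$$\mathsf m_{N+i}(\sigma_N)=(w/2)^N\frac{(N+i)!}{i!}\,\mathbb E\xi^i .$$

By (11), the ratio in (18) equals

$$\sum_{i\ge0}\binom{N+i}i\frac{(\mathbb E\xi^i)^2}{i!\,\lambda^i}.$$

Its first term is one. Since $\binom{N+i}i\le(N+1)^i$ and $|\xi|\le Nw$, the sum is at most $\exp\{(N+1)N^2w^2/\lambda\}$. ∎

### 6.4 Proof of Theorem 2

Put $\ell=\log n/m$. Then $e^{-\ell}=\min(\varepsilon^2,1/m_*)$ and $\ell\ge\log m_*\ge\log m$. The error term in (6) is $\mathcal E=\log(em)(1+m/\ell)$.

The functions $(1+\ell)e^{-\ell}$ and $(2+\ell)e^{-\ell/2}$ are decreasing. Comparing their values at $\ell$ and at $\log m$, and using that $\ell^{3/2}e^{-\ell/2}$ is bounded, gives

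$$m^2e^{-\ell}+(m^{3/2}+m\sqrt\ell)\,e^{-\ell/2}\le C\mathcal E. \tag{19}$$

By Stirling's formula, every integer $N\in[1,3m]$ with $|N-m|\le C(1+m/\ell)$ satisfies

$$\big|\log N!+BN-m\log m-(B-1)m\big|\le C\mathcal E. \tag{20}$$

*Upper bound.* If $\varepsilon^2>1/m_*$, then $m=m_*$ and $\mathcal E\ge m$. In this case the trivial bound $R_r\le C$ suffices.

Otherwise $\varepsilon^2=e^{-\ell}\to0$. Use (4) or (5) with

$$J=\Big\lceil\frac{\log n}{\ell-2\log(eC_2)}\Big\rceil .$$

Then $(eC_2\varepsilon)^{2J}\le1/n$, and (20) applies to $J$. By Lemma 1, $n$ times the squared conditional bias is at most $\{(J+1)/e^2\}^{J+1}\le(J+1)!$. Proposition 1 and Chebyshev's inequality, applied to each half of the sample, give

$$nR_r^2\le C(J+1)^2J!\,e^{BJ+CJ^2\varepsilon^2}.$$

The upper bound follows from (19) and (20).

*Lower bound.* For a large constant $C_5$, set

$$s=c_2e^{-\ell/2},\qquad N=\Big\lfloor\frac{\log n}{\ell+C_5}\Big\rfloor-1.$$

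If $N<1$, then $m\le3$ and it suffices to show that $nR_r^2\ge c$. Take $X=(1,W^{0\top})^\top$, and let the intercept be the only nonzero coefficient. Comparing the intercepts $-B/2$ and $-B/2+cn^{-1/2}$ gives the claim.

Suppose now that $N\ge1$. Put

$$A=\max\big\{\sqrt N,\ 4\sqrt{\log(1/s)}\big\},\qquad b=-B+sA .$$

Since $s\sqrt N\le c_2$ and $s\to0$, we have $sA\le B/4$ when $c_2$ is small. So $(b,s)$ is admissible, Lemma 4 applies, and $\sigma_N$ is supported on $[-B,-B/2]$.

Let $\sigma=\tau\sigma_N$, where $\tau^2=c_3/(n\|\pi_{\sigma_N}\|_b^2)$. By (18) and $N!\ge(N/e)^N$, we have $\|\pi_{\sigma_N}\|_b^2\ge(cs)^{2N}$. Hence

$$\frac{s^2}{\tau^2}\ge n\,(ce^{-\ell})^{N+1}\ge(ce^{C_5})^{N+1}.$$

For large $C_5$, it follows that $\sigma$ is a small perturbation.

By (3), when $\log\mu\le-B/2$ the derivative $F_r^{(N)}(\mu)$ has constant sign and absolute value at least $c(N-1)!\mu^{-N}$. Identity (17) and Jensen's inequality give

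$$\Big|\int t^rd\sigma_N\Big|\ge c\,(w/2)^N(N-1)!\,\lambda^{-N}.$$

By Lemma 3 and (18),

$$nR_r^2\ge cN^{-2}N!\,\lambda^{-N}e^{-CN^2s^2}=cN^{-2}N!\exp(BN-NsA-CN^2s^2).$$

By (19), $NsA+N^2s^2\le C\mathcal E$. The lower bound now follows from (20). ∎

### 6.5 Proof of Theorem 3

Write $\mu=\cosh B+x\sinh B$, which maps $x\in[-1,1]$ onto $[e^{-B},e^B]$. Fix a small $\delta>0$.

*Upper bound.* We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). A function that is analytic and bounded inside the ellipse with foci $\pm1$ and semi-axis sum $\rho$ can be approximated on $[-1,1]$ by a polynomial of degree $J$ with error $O(\rho^{-J})$.

The singularity of $F_r$ is at $x=-\coth B$. So the theorem applies for every

$$\rho<\coth B+\sqrt{\coth^2B-1}=\coth(B/2).$$

The approximating polynomials are uniformly bounded on the interval. They can therefore be written as $\sum_{j\le J}d_j(\mu-1)^j$ with $|d_j|\le C^J$. By (9), the statistic $\widehat P(y)=\sum_jd_jH_j(y,1)$ is unbiased for this polynomial, and $\mathbb E(\widehat P^2\mid X)\le C^JJ!$.

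Use the estimator $n^{-1}\sum_ig_i\widehat P(y_i)$, with $g_i=x_*^\top X_i$ for $r=1$ and $g_i=1$ for $r=2$. Take $J=\lfloor(1-\delta)m_*\rfloor$. The bias is $O(\rho^{-J})$, and the variance is at most $n^{-\delta+o(1)}$, which is negligible in comparison. Let $\delta\downarrow0$ and $\rho\uparrow\coth(B/2)$.

*Lower bound.* Take $b=0$, $s=c_2\min(\varepsilon,1)$ and $N=\lceil(1+\delta)m_*\rceil$. By assumption, $s^{-2}=o(m_*)$. Let $P_N$ be the Legendre polynomial of degree $N$, and define $\sigma$ by

$$\int F(e^t)\,d\sigma(t)=\tau\int_{-1}^1F(\cosh B+x\sinh B)\,P_N(x)\,dx,\qquad \tau=cs\,e^{-B^2/(2s^2)}.$$

We have $|P_N|\le1$, and $\nu_{0,s}$ has Lebesgue density at least $ce^{-B^2/(2s^2)}$ on $[-B,B]$. So $\sigma$ is a small perturbation. Also $\tau=e^{-o(m_*)}$.

The moments $\mathsf m_j(\sigma)$ vanish for $j<N$. By (11),

$$\|\pi_\sigma\|_0^2\le\sum_{j\ge N}\frac{C^j}{j!}=n^{-1-\delta+o(1)},$$

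so Lemma 3 applies.

Once $h_{N-1}\ge B+1$, the derivative $F_r^{(N)}$ has constant sign on $[e^{-B},e^B]$ and absolute value at least $(N-1)!\mu^{-N}$. Rodrigues' formula and $N$ integrations by parts give

$$\Big|\int t^rd\sigma\Big|\ge\frac\tau N\int_{-1}^1\Big\{\frac{1-x^2}{2(\coth B+x)}\Big\}^Ndx .$$

The expression in braces is continuous and nonnegative, and equals $\tanh(B/2)$ at $x=-\tanh(B/2)$. Hence the integral is at least $\tanh(B/2)^{N(1+o(1))}$. Let $\delta\downarrow0$. ∎

### 6.6 Proof of Theorem 4

The upper bound follows from Theorem 1, because $V_1\le v_J$ when $\Sigma=I$ and $\|x_*\|_2=1$.

For the lower bounds, fix $b\in(-B,B)$ and an order $j\ge1$. Put $\lambda=e^b$ and

$$g=\sum_{N=1}^ja_{1,N}H_N(\cdot,\lambda),\qquad v=\sum_yg(y)^2\pi_b(y)=\sum_{N=1}^j\frac{(N-1)!}{N\lambda^N}.$$

We will construct laws $\nu_\vartheta$, indexed by $\vartheta\in\mathbb R$ and depending on $n$, with the following properties. First, $\pi_{\nu_\vartheta}\to\pi_b$ pointwise and $\pi_{\nu_0}\ge c\pi_b$. Second,

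$$\big\|\sqrt n(\pi_{\nu_\vartheta}-\pi_{\nu_0})-\vartheta g\pi_b\big\|_b\to0,\qquad \sqrt n\int t\,d(\nu_\vartheta-\nu_0)\to v\vartheta. \tag{21}$$

By dominated convergence, these properties imply

$$\sqrt n\big(\sqrt{\pi_{\nu_\vartheta}}-\sqrt{\pi_{\nu_0}}\big)\to\tfrac12\vartheta g\sqrt{\pi_b}\quad\text{in }\ell^2 .$$

This convergence gives the Lindeberg condition for the square roots of the likelihood ratios. The usual expansion (van der Vaart, 1998, proof of Theorem 7.2) then shows that the experiments $\pi_{\nu_\vartheta}^{\otimes n}$ are locally asymptotically normal with information $v$.

We apply the asymptotic minimax theorem (Le Cam, 1986, Chapter 7) in the following form. For each $\rho<z_{\alpha/2}\sqrt v$, there are a finite set $\Theta$ and a number $\alpha'>\alpha$ such that, for large $n$, every randomized estimator of $v\vartheta$ errs by more than $\rho$ with probability at least $\alpha'$ at some $\vartheta\in\Theta$.

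For each $\vartheta\in\Theta$, we will exhibit a mixture of laws in $\mathcal P_I(k)$ with $\beta_1=\int t\,d\nu_\vartheta$. The mixture will be within $o(1)$ in total variation of a law under which the counts are i.i.d. from $\pi_{\nu_\vartheta}$, independently of covariates whose law does not depend on $\vartheta$. This yields $\liminf nR_1^2\ge z_{\alpha/2}^2v$. Letting $b\downarrow-B$ then replaces $v$ by $v_j$.

*Case 1: $j=J=1$.* Let $\nu_\vartheta$ be the point mass at $b+v\vartheta/\sqrt n$, and use the intercept-only model.

*Case 2: $j=J=2$.* Put $s=c_2\varepsilon/2$, so that $\sqrt n\,s^2\to\infty$. Let $\nu_\vartheta=\nu_{b_\vartheta,s_\vartheta}$, where

$$b_\vartheta=b+\frac{v\vartheta}{\sqrt n},\qquad s_\vartheta^2=s^2-\frac{\vartheta}{\lambda^2\sqrt n}.$$

These pairs are admissible, so Lemma 2 supplies the mixtures.

The truncation error is $e^{-c/s^2}=o(n^{-1/2})$. By the heat equation, every smooth map $\Phi$ from $[-B,B]$ into a Hilbert space therefore satisfies

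$$\sqrt n\int\Phi\,d(\nu_\vartheta-\nu_0)\to\vartheta\Big\{v\Phi'(b)-\frac{\Phi''(b)}{2\lambda^2}\Big\}.$$

For $\Phi(t)=\pi_t$, we have $\Phi'(b)=\lambda H_1\pi_b$ and $\Phi''(b)=(\lambda H_1+\lambda^2H_2)\pi_b$. Since $v=1/\lambda+1/(2\lambda^2)$, the limit is $\vartheta(H_1-H_2/2)\pi_b=\vartheta g\pi_b$. Taking $\Phi(t)=t$ gives the second part of (21).

*Case 3: $j=J-1\ge1$.* Put $s=c_2\varepsilon$. Normalize the measures of Lemma 4 as $\widetilde\sigma_N=(w/2)^{-N}\sigma_N$. By (11), (17) and (18), as $s\to0$,

$$\|\pi_{\widetilde\sigma_N}-H_N\pi_b\|_b\to0,\qquad \int t\,d\widetilde\sigma_N\to N!\,a_{1,N}\lambda^{-N}.$$

Hence (21) holds for

$$\nu_\vartheta=\nu_{b,s}+\frac\vartheta{\sqrt n}\sum_{N=1}^ja_{1,N}\widetilde\sigma_N. \tag{22}$$

The perturbation in (22) is bounded by $O(n^{-1/2}s^{-j})\,\nu_{b,s}$. Since $\kappa>(J-1)/J$, we have $\sqrt n\,s^{j+1}\to\infty$. So it is a small perturbation, and Lemma 2 supplies the mixtures.

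*Case 4: $j=J$ and $k=n^{o(1)}$.* Now $\log p=n^{\kappa+o(1)}$. Use (22) with $s=n^{-a}$, where $(1-\kappa)/2<a<1/(2J)$. The perturbation is bounded by $o(1)\,\nu_{b,s}$, and (21) holds as before.

Split $\{2,\dots,p\}$ into nearly equal blocks $D_\vartheta$, one for each $\vartheta\in\Theta$. Let the first covariate equal one, and let the others be independent. Each covariate in $D_\vartheta$ has the law obtained by standardizing $\nu_\vartheta$. This design does not depend on the hypothesis, has $\Sigma=I$, and is sub-Gaussian with an absolute constant.

Under hypothesis $\vartheta$, choose an index $l$ uniformly from $D_\vartheta$. Let $\beta_1$ and $\beta_l$ be the mean and standard deviation of $\nu_\vartheta$, and set all other coefficients to zero. Then $X^\top\beta\sim\nu_\vartheta$.

Take as reference the law under which $y\sim\pi_{\nu_\vartheta}$ is independent of $X$. Given $y$, the likelihood ratios for different $l$ are independent and have mean one. By (11) and (12), each has second moment at most $1+Cs^2$. So the $\chi^2$-divergence of the mixture is at most

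$$\frac{(1+Cs^2)^n}{|D_\vartheta|}\le\frac{\exp(Cn^{1-2a})}{|D_\vartheta|}.$$

This tends to zero because $1-2a<\kappa$. ∎

### 6.7 Proof of Theorem 5

Take $s=c_2\min(\varepsilon,1)$ and $\nu=\nu_{0,s}$. For each claim we apply Lemma 2 twice with this same $\nu$. The two mixtures are then at total variation distance $o(1)$, so the half-length is at least half the gap between the two values of the target.

For the first claim, use $(b',s')=(0,s)$ and $(b',s')=(-s^2,s)$. Both pairs satisfy (14), and the values of $\beta_1$ differ by $s^2$.

For the second claim, standardize $Z$, so that $b'=0$ and $\Sigma=I$. Use $D=G\setminus\{1\}$ for one mixture and $D=G^c\setminus\{1\}$ for the other. The target equals $\mathrm{Var}(\nu)\ge s^2/2$ under the first and zero under the second. ∎

### 6.8 Proof of Corollary 1

Apply Lemma 1 with $g=T$. As in Section 6.2,

$$\widehat\theta-\theta=\frac1{n\,\mathbb ET^2}\sum_iT_i\{\Lambda_1(y_i,\eta_i)-\theta T_i\}+o_P(n^{-1/2}).$$

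The summands are centered, and $\eta_i-\theta T_i=E_i^\top\beta_M$. This gives the variance $V_\theta$ and the normal limit.

The upper bounds of Sections 6.4 and 6.5 hold with $g=T$. Estimating the denominator $\mathbb ET^2\ge c_0$ adds an error of only $O_P(n^{-1/2})$.

For the lower bounds, transform each observation $(X,y)$ in the constructions of those sections. Draw $T$ uniformly from $\{0,\sqrt2\}$. If $T=\sqrt2$, report $(\sqrt2X,y)$. If $T=0$, report the zero vector together with an independent $\mathrm{Poisson}(1)$ count.

The new data satisfy (7) and (C1), with $M=TW$, $\gamma=0$, $\Sigma=I$ and coefficient vector $\beta/\sqrt2$. The total effect is $\beta_1/\sqrt2$. The transformation does not depend on the unknown law, so the lower bounds for $R_1$ carry over up to a factor $\sqrt2$. ∎
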